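\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title[Time Consistent Liquidation versus Optimal Stopping]{How Far Can Time Consistent Liquidation Beat Optimal Stopping? --- The Mean-Standard Deviation Problem for Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar, Zhang and Zhou observed in an example that, under the mean-standard deviation criterion, an equilibrium strategy for selling a divisible asset can be worth more than the best precommitted stopping time. We determine the size of this advantage for finite absorbing Markov chains. Let $c$ be the risk aversion of the equilibrium seller and $a=c/(c+\sqrt{1+c^2})$. For prices in $[0,1]$, the worst-case advantage lies between $c/(c+40)$ and $c/(c+1)$. We then let the precommitted seller have a smaller risk aversion $\gamma$. With $n$ transient states, $\gamma=a/\sqrt n$ always removes the advantage, and the constant $a$ is best possible. For prices in $[0,1]$ and an unrestricted number of states, no $\gamma>0$ removes it, and its worst case is $\exp(-(2a^2+o(1))/\gamma^2)$ as $\gamma\to0$. We also obtain a sharp inequality between the two sellers' Sharpe ratios. In all the extremal examples the equilibrium is unique.
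\end{abstract}

\maketitle

\section{Introduction}

Consider an agent who has to sell one unit of an asset whose price $X$ is a Markov chain started at $x$. If she must sell it in one block and can commit to a plan, her value is
\begin{equation}\label{static}
V_c(x):=\sup_\tau\big\{\E_x[X_\tau]-c\,\sd_x[X_\tau]\big\},
\end{equation}
where $\tau$ runs over all stopping times, $\sd$ is the standard deviation, and $c>0$ is her risk aversion. This problem is time-inconsistent. An agent who cannot commit may follow Strotz \cite{Strotz} and look for an equilibrium of the game played by her successive selves. For the closely related mean-variance criterion, see \cite{PP} for precommitment and \cite{CL} for equilibria on finite chains.

Bayraktar, Zhang and Zhou \cite{BZZ} showed that \eqref{static} may have no equilibrium among pure or randomized Markov stopping times. They then made the asset divisible, using the liquidation strategies of \cite{BZ}, and proved that every finite absorbing chain has an equilibrium liquidation strategy. Their seller has gained divisibility and lost commitment, and it is not obvious which matters more. In \cite[Example 4.2]{BZZ} the gain wins narrowly: with $c=0.1$ and prices in $[0,18]$, one of five equilibria is worth $17.0212$ at a state where the best stopping time is worth $17.0022$. We know of no larger example and of no general bound. Partial sales have also been studied under other preferences, for instance in \cite{HM}, but for optimal strategies in a given diffusion model. The question of the worst case over all chains is closer in form to the prophet inequalities for bounded sequences \cite{HK}, with divisibility in the place of foresight.

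In this paper we answer that question for finite absorbing chains. For prices in $[0,1]$, the worst-case advantage of an equilibrium over $V_c$ lies between $c/(c+40)$ and $c/(c+1)$. Thus, for large $c$, it can be almost the whole price range. We next ask how much less risk averse the committed seller has to be in order to catch up. The answer is governed by the constant
\[
a=\frac{c}{c+\sqrt{1+c^2}}.
\]
If there are $n$ transient states, then $V_{a/\sqrt n}$ dominates the value of every equilibrium, and for large $n$ this fails with any larger constant in place of $a$. If prices lie in $[0,1]$ and the number of states is unrestricted, the worst-case advantage over $V_\gamma$ is positive for every $\gamma>0$, and equals $\exp(-(2a^2+o(1))/\gamma^2)$ as $\gamma\to0$. Finally, if no stopping time has a Sharpe ratio above $s>0$, then no equilibrium has one above $\sqrt{c^2+s^2+c^2s^2}$, and this value is attained. The last three bounds are consequences of time consistency: for general liquidation strategies they fail on a chain with four states.

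The upper bounds come from attaching a target price to each state. At a state of partial sale the agent is indifferent, and this yields a quadratic identity linking prices and targets. We apply the identity at the running maximum of the target, and extract a good stopping time from the level sets of that maximum. The use of quadratic targets goes back to the embedding technique for mean-variance problems \cite{LN}, and weighting by a running maximum is in the spirit of Az\'ema and Yor \cite{AY}. The lower bounds come from chains that offer bets on many different scales. A divisible asset can be held in the right amount for each bet, whereas the payoff of a stopping time is dominated by the largest bets it accepts. A perturbation then makes the desired equilibrium the only one.

Section~\ref{sec_model} describes the model and states the results, and Section~\ref{sec_upper} proves the upper bounds. Section~\ref{sec_unique} contains the perturbation argument and Section~\ref{sec_lower} the examples. One elementary computation is deferred to Appendix~\ref{A}.

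\section{Mean-Standard Deviation Problem}\label{sec_model}

Throughout, a \emph{chain} is a time-homogeneous Markov chain $X=(X_t)_{t\ge0}$ on a finite set $\X\subset\mathbb R$ which, from every initial state, reaches an absorbing state almost surely. This is the setting of \cite{BZZ}. Stopping times are taken on the canonical path space. They may depend on the whole past and may be infinite, with $X_\infty:=\lim_tX_t$. We write $\|\cdot\|$ for the $L^2$ norm. We fix $c>0$ and put
\[
\kappa:=\sqrt{1+c^2},\qquad r:=\frac c\kappa,\qquad a:=\frac{c}{c+\kappa}=c(\kappa-c)=\frac r{1+r}.
\]

\subsection{Equilibrium Liquidation Strategies}

A (time-homogeneous) \emph{liquidation strategy} is a map $\eta:\X\to[0,1]$, where $\eta(y)$ is the fraction of the current holding sold at state $y$. As in \cite{BZZ}, we take $\eta=1$ on absorbing states. With $h:=1-\eta$, the payoff is
\[
\theta^\eta(X):=\sum_{t\ge0}h(X_0)\cdots h(X_{t-1})\,\eta(X_t)X_t .
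\]
Let $Y=Y_\eta:=\theta^\eta(X_{\cdot+1})$ be the payoff of one unit carried to time $1$. Then
\begin{equation}\label{theta}
\theta^\eta(X)=X_0+h(X_0)(Y-X_0).
\end{equation}
The objective and the continuation value are
\[
K_l(x,\eta):=\E_x[\theta^\eta(X)]-c\,\sd_x[\theta^\eta(X)],\qquad C(x):=\E_x[Y]-c\,\sd_x[Y].
\]

\begin{defn}
The strategy $\eta$ is an \emph{equilibrium} if at no initial state can the objective be increased by changing the fraction sold at time $0$, while $\eta$ is used from time $1$ on.
\end{defn}

By \eqref{theta}, keeping a fraction $u$ at time $0$ gives the objective $x+u(C(x)-x)$. Hence, as in \cite[Proposition 2.3]{BZZ}, $\eta$ is an equilibrium if and only if for all $y\in\X$,
\begin{equation}\label{eq}
C(y)>y\ \Rightarrow\ \eta(y)=0,\qquad\qquad C(y)<y\ \Rightarrow\ \eta(y)=1.
\end{equation}
In that case $K_l(x,\eta)=\max\{x,C(x)\}$.

\subsection{The Advantage over Static Optimal Stopping}

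For $\gamma\ge0$ let
\[
K_p^\gamma(x,\tau):=\E_x[X_\tau]-\gamma\,\sd_x[X_\tau],\qquad V_\gamma(x):=\sup_\tau K^\gamma_p(x,\tau).
\]
Then $V_\gamma(x)\ge x$, and $V_\gamma$ is nonincreasing in $\gamma$. Randomized stopping times would not increase $V_\gamma$, because the standard deviation of a mixture is at least the average of the standard deviations.

\begin{defn}
Let $\Delta(c,\gamma)$ be the supremum of $K_l(x,\eta)-V_\gamma(x)$ over all chains with $\X\subset[0,1]$, all states $x$, and all equilibria $\eta$ for the risk aversion $c$.

Let $\gamma_n(c)$ be the supremum of those $\gamma$ for which $K_l(x,\eta)\le V_\gamma(x)$ holds for all chains with at most $n$ transient states, all states $x$, and all equilibria $\eta$ for the risk aversion $c$.
\end{defn}

An increasing affine change of prices preserves the equilibria and acts in the same way on all values. So the interval $[0,1]$ is only a normalization.

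Our first result compares two sellers with the same risk aversion.

\begin{thm}\label{thm1}
For every $c>0$,
\[
\frac c{c+40}\le\Delta(c,c)\le\frac c{c+1}.
\]
\end{thm}

The next two results measure the advantage in terms of risk aversion.

\begin{thm}\label{thm2}
If the chain has at most $n\ge1$ transient states, then every equilibrium $\eta$ satisfies
\[
K_l(x,\eta)\le V_\gamma(x)\quad\text{for all }x\in\X,\qquad\text{where }\gamma=\frac a{\sqrt{n-a^2}}.
\]
Moreover, $\displaystyle\lim_{n\to\infty}\sqrt n\,\gamma_n(c)=a$.
\end{thm}

\begin{thm}\label{thm3}
For all $c,\gamma>0$,
\[
0<\Delta(c,\gamma)\le\Big(4+\frac2c\Big)\gamma^2e^{-2a^2/\gamma^2}.
\]
Moreover, $\displaystyle\lim_{\gamma\downarrow0}\gamma^2\log\Delta(c,\gamma)=-2a^2$.
\end{thm}

The last result compares Sharpe ratios.

\begin{thm}\label{thm4}
Let $s>0$, and suppose that $\E_x[X_\tau]-x\le s\,\sd_x[X_\tau]$ for every stopping time $\tau$. Then every equilibrium $\eta$ satisfies
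\begin{equation}\label{sharpe}
\E_x[\theta^\eta(X)]-x\le\sqrt{c^2+s^2+c^2s^2}\;\sd_x[\theta^\eta(X)].
\end{equation}
For all $c,s>0$ there are a chain, a state $x$ satisfying the hypothesis, and an equilibrium for which the two sides of \eqref{sharpe} are equal and positive.
\end{thm}

\begin{remark}
The proofs give two further facts. The upper bounds on what an equilibrium can achieve use only pure Markov stopping times, that is, hitting times of subsets of $\X$. The examples establishing sharpness all have exactly one equilibrium. Hence the four theorems are unaffected by any rule for selecting among equilibria. We do not determine the exact value of $\Delta(c,\gamma)$, or of $\gamma_n(c)$ for fixed $n$.
\end{remark}

The next example shows that the equilibrium property is essential.

\begin{Example}
Let $\X=\{0,1,2,3\}$, with transition matrix
\[
\begin{matrix}
&\mathbf0&\mathbf1&\mathbf2&\mathbf3\\
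\mathbf0&0&p&1-p&0\\
\mathbf1&0&0&0&1\\
\mathbf2&0&0&1&0\\
\mathbf3&0&0&0&1
\end{matrix}
\]
where $p=\gamma^2/4$ and $0<\gamma\le1$. The strategy $\eta(0)=0$, $\eta(1)=1/2$ is not an equilibrium. Started at $0$, it pays $2$ with certainty. On the other hand,
\[
V_\gamma(0)=2+p-\gamma\sqrt{p(1-p)}\le2-\gamma^2/6,
\]
and both payoffs $X_\tau$ with $\tau\ge1$ have finite Sharpe ratios. So the upper bounds in Theorems \ref{thm2}--\ref{thm4} all fail for general liquidation strategies.
\end{Example}

\section{Comparison with Pure Markov Stopping Times}\label{sec_upper}

\subsection{Values and Targets}

For a square integrable random variable $U$, we call
\[
v:=\E[U]-c\,\sd[U]\qquad\text{and}\qquad t:=\E[U]+\sd[U]/c
\]
its \emph{value} and its \emph{target}.

\begin{lemma}\label{lem_id}
The value and target of $U$ are the only numbers $v\le t$ such that
\begin{equation}\label{id}
\kappa^2\,\E[(B-U)^2]=(B-v)^2+c^2(B-t)^2\qquad\text{for all }B\in\mathbb R.
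\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{id} says that $U$ has the same first two moments as a variable equal to $v$ with probability $1/\kappa^2$ and to $t$ with probability $r^2$. That is, $\E[U]=v+r^2(t-v)$ and $\sd[U]=c(t-v)/\kappa^2$. Solving for $v$ and $t$ gives the result.
\end{proof}

The \emph{simple bet of size $b>0$ at $y$} is the law on the two points $y\pm b$ with probabilities $(1\pm r)/2$. It has value $y$ and target $y+b/r$.

Following \cite{Cerny}, we call $H(U):=\E[U]/\|U\|$ the \emph{Hansen ratio} of $U$, with $H(0):=0$. The following facts are elementary. For $s\ge0$,
\begin{equation}\label{hansen}
\E[U]\le s\,\sd[U]\iff H(U)\le\frac s{\sqrt{1+s^2}},\qquad\quad\inf_{B>0}\E[(1-U/B)^2]=1-H(U)_+^2.
\end{equation}

Given a strategy $\eta$, let $T(y)$ be the target of $Y$ under $\PP_y$; its value is $C(y)$. Put
\[
S:=\{\eta=1\},\qquad D:=\{0<\eta<1\},\qquad\rho:=\inf\{t\ge1:X_t\in D\cup S\}.
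\]
If $z\in S$ or $C(z)=z$, then by \eqref{theta} the payoff $\theta^\eta(X)$ has, under $\PP_z$, value $z$ and target
\[
\bar T(z):=z+h(z)(T(z)-z).
\]
Nothing is sold at times $1,\dots,\rho-1$. Therefore Lemma \ref{lem_id} and the strong Markov property give, for all $B$,
\begin{equation}\label{main}
\begin{split}
\kappa^2\,\E_y[(B-Y)^2]&=(B-C(y))^2+c^2(B-T(y))^2\\
&=\E_y\big[(B-X_\rho)^2+c^2(B-\bar T(X_\rho))^2\big],
\end{split}
\end{equation}
provided $C(z)=z$ for every $z\in D$ with $\PP_y(X_\rho=z)>0$. By \eqref{eq}, this condition holds whenever $\eta$ is an equilibrium.

\subsection{From an Equilibrium to a Stopping Time}

\begin{prop}\label{prop_key}
Let $\eta$ be an equilibrium and $x$ a state with $K_l(x,\eta)>x$. Translate prices so that $K_l(x,\eta)=0$, and let $t_0:=T(x)\ge0$.

(i) For every $\gamma\ge0$, we have $K_p^\gamma(x,\rho)\ge-(\sqrt{1+\gamma^2}-1)\,t_0$.

(ii) Suppose $t_0>0$. Let $t_1<\dots<t_\ell$ be the values of $T$ on $D$ that exceed $t_0$, where possibly $\ell=0$, and let
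\[
L:=1+\sum_{i=1}^\ell\frac{t_i-t_{i-1}}{t_i+t_{i-1}}.
\]
For $0\le i\le\ell$, let $\tau_i$ be the hitting time of $S\cup\{y\in D:T(y)>t_i\}$. Then for some $i$,
\[
K_p^\gamma(x,\tau_i)\ge0\qquad\text{for all }\gamma\le\frac a{\sqrt{L-a^2}}.
\]
\end{prop}

\begin{proof}
We have $\eta(x)=0$ and $C(x)=0$. All expectations are under $\PP_x$.

(i) Taking $y=x$ and $B=t_0$ in \eqref{main} gives $\|t_0-X_\rho\|\le t_0$. By the Cauchy--Schwarz inequality in $\mathbb R^2$,
\[
t_0-K^\gamma_p(x,\rho)=\E[t_0-X_\rho]+\gamma\,\sd[t_0-X_\rho]\le\sqrt{1+\gamma^2}\,t_0 .
\]

(ii) Let $\rho_0:=0$, and let $\rho_1<\rho_2<\cdots$ be the successive visits to $D\cup S$. Let $\zeta$ be the first $j$ with $X_{\rho_j}\in S$. Since $S$ contains the absorbing states, $\E[\zeta]<\infty$. Put $Z_0:=0$ and $Z_j:=X_{\rho_j}$ for $j\ge1$. For $j<\zeta$ we have $C(X_{\rho_j})=Z_j$, and we define
\[
T_j:=T(X_{\rho_j}),\qquad\Gamma_j:=\max\{T_0,\dots,T_j\}\in\{t_0,\dots,t_\ell\}.
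\]
Finally, put $T_\zeta:=Z_\zeta$. Then $\bar T(X_{\rho_j})\le T_j$ for $1\le j\le\zeta$.

\textbf{Step 1: the identity at the running maximum.} On $\{j<\zeta\}$, apply \eqref{main} at the state $X_{\rho_j}$ with $B=\Gamma_j$, and divide by $\Gamma_j^2$. Writing $\E_j$ for the conditional expectation at time $\rho_j$, we get
\[
\E_j\Big[\frac{2(Z_{j+1}-Z_j)}{\Gamma_j}-\frac{Z_{j+1}^2-Z_j^2}{\Gamma_j^2}\Big]
\ge c^2\,\E_j\Big[\Big(1-\frac{T_{j+1}}{\Gamma_j}\Big)_+^2-\Big(1-\frac{T_j}{\Gamma_j}\Big)^2\Big].
\]
We sum over $j<\zeta$ and take expectations, which is allowed because the terms are bounded and $\E[\zeta]<\infty$. The right side telescopes, since $T_0=\Gamma_0$ and $(1-T_{j+1}/\Gamma_j)_+=1-T_{j+1}/\Gamma_{j+1}$ for $j+1<\zeta$. With
\[
A:=\sum_{j<\zeta}\frac{Z_{j+1}-Z_j}{\Gamma_j},\qquad Q:=\sum_{j<\zeta}\frac{Z_{j+1}^2-Z_j^2}{\Gamma_j^2},\qquad R:=\frac{Z_\zeta}{\Gamma_{\zeta-1}},
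\]
the result is $2\E[A]\ge\E[Q]+c^2\E[(1-R)_+^2]$. Summation by parts gives
\[
Q=R^2+\sum_{j=1}^{\zeta-1}Z_j^2\big(\Gamma_{j-1}^{-2}-\Gamma_j^{-2}\big)\ge R^2 .
\]
Let $\lambda:=\E[Q]^{1/2}$. Then $\E[R]\le\lambda$, and Jensen's inequality yields
\begin{equation}\label{AQ}
2\E[A]\ge\lambda^2+c^2(1-\lambda)_+^2\ge2a\lambda .
\end{equation}
For the last inequality, note that the difference of its two sides is $(\kappa\lambda-c)^2$ when $\lambda\le1$, and use $a<1/2$ when $\lambda>1$. The middle term of \eqref{AQ} is positive, so $\E[A]>0$.

\textbf{Step 2: level sets.} Let $u_i:=1/t_i$ for $i\le\ell$ and $u_{\ell+1}:=0$. For $j<\zeta$, we have $\Gamma_j\le t_i$ if and only if $\rho_j<\tau_i$. Hence, for $p=1,2$,
\[
\Gamma_j^{-p}=\sum_{i=0}^\ell(u_i^p-u_{i+1}^p)\,\mathbf 1_{\{\rho_j<\tau_i\}}.
\]
Substituting this in the definitions of $A$ and $Q$, and using $Z_0=0$, we find
\[
A=\sum_{i=0}^\ell(u_i-u_{i+1})X_{\tau_i},\qquad Q=\sum_{i=0}^\ell(u_i^2-u_{i+1}^2)X_{\tau_i}^2 .
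\]
Let $H^*:=\max_iH(X_{\tau_i})$. Since $\E[A]>0$, both $H^*$ and $\lambda$ are positive. By \eqref{AQ} and the Cauchy--Schwarz inequality,
\[
a\lambda\le\E[A]\le H^*\sum_{i=0}^\ell(u_i-u_{i+1})\|X_{\tau_i}\|
\le H^*\Big(\sum_{i=0}^\ell\frac{u_i-u_{i+1}}{u_i+u_{i+1}}\Big)^{1/2}\lambda=H^*\sqrt L\,\lambda .
\]
So $H(X_{\tau_i})\ge a/\sqrt L$ for some $i$. For this $i$ we have $\sqrt{L-a^2}\;\E[X_{\tau_i}]\ge a\,\sd[X_{\tau_i}]$.
\end{proof}

\subsection{The Upper Bounds}

In the first three proofs we may assume $K_l(x,\eta)>x$, since otherwise $\tau=0$ is as good as $\eta$. We use the notation of Proposition \ref{prop_key}. By part (i) of that proposition, we may also assume $t_0>0$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm1}]
In the original prices, let $K:=K_l(x,\eta)$ and $g:=K-\max\{x,K_p^c(x,\rho)\}$. It suffices to show $g\le c/(c+1)$.

Proposition \ref{prop_key}(i) with $\gamma=0$ gives $\E_x[X_\rho]\ge K$. As $\sd_x[X_\rho]\le1/2$, we get $g\le c/2$. This settles the case $c\le1$.

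Let $c\ge1$. We have $g\le K$ and $t_0=(\E_x[Y]-K)/r^2\le(1-K)/r^2$. Proposition \ref{prop_key}(i) with $\gamma=c$ now gives
\[
g\le(\kappa-1)t_0\le\frac{\kappa^2}{\kappa+1}(1-K)\le c(1-g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm2}]
The states of $D$ are transient, and so is $x\notin D$. Thus $L\le\ell+1\le|D|+1\le n$, and Proposition \ref{prop_key}(ii) applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm3}]
If $L\le a^2/\gamma^2$, then $K_l(x,\eta)\le V_\gamma(x)$ by Proposition \ref{prop_key}(ii). Otherwise, since $(u-1)/(u+1)\le\frac12\log u$ for $u\ge1$,
\[
\frac{a^2}{\gamma^2}<L\le1+\frac12\log\frac{t_\ell}{t_0}.
\]
The translated prices are at most $1$ and lie in an interval of length $1$, so $t_\ell\le1+1/(2c)$. By Proposition \ref{prop_key}(i),
\[
K_l(x,\eta)-V_\gamma(x)\le\frac{\gamma^2}2\,t_0\le\frac{e^2}2\Big(1+\frac1{2c}\Big)\gamma^2e^{-2a^2/\gamma^2}.
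\]
It remains to note that $e^2/2<4$.
\end{proof}

\begin{proof}[Proof of \eqref{sharpe}]
Translate so that $x=0$. If $\eta(x)>0$, then $K_l(x,\eta)=0$ and the claim is immediate. Otherwise $\theta^\eta(X)=Y$. By \eqref{main} and \eqref{hansen}, for all $B>0$,
\[
\kappa^2\,\E_x[(B-Y)^2]\ge\E_x[(B-X_\rho)^2]\ge\frac{B^2}{1+s^2}.
\]
Since $\kappa^2(1+s^2)=1+(c^2+s^2+c^2s^2)$, another use of \eqref{hansen} finishes the proof.
\end{proof}

\section{Making an Equilibrium Liquidation Strategy Unique}\label{sec_unique}

Our examples will first be built on chains without cycles. There the agent is indifferent at many states, and nothing forces her to sell the fractions we prescribe. We now show that a small perturbation of the chain does force her to.

\begin{defn}\label{def_layer}
A chain with a state $x$ and a strategy $\eta^*$ is a \emph{layered example} with $k$ layers if the following hold.

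(i) The transient states are partitioned into $\{x\}$ and nonempty sets $D_1,\dots,D_k$. From $x$ the chain moves into $D_1$. From $D_j$ it moves to an absorbing state or into $D_{j+1}$, where $D_{k+1}:=\emptyset$.

(ii) Under $\eta^*$, we have $\eta^*(x)=0$ and $C(x)>x$. On each layer, $0<\eta^*(y)<1$ and $C(y)=y<T(y)$, and $T$ is one-to-one.
\end{defn}

\begin{prop}\label{prop_unique}
Consider a layered example with $k$ layers and an open interval $I\supset\X$. One can add to $\X$ finitely many points of $I$ and find, for all small $\delta>0$, a chain $\PP^\delta$ on the enlarged space with the following properties.

(i) It has exactly $k$ more transient states than the original chain.

(ii) It has exactly one equilibrium. This equilibrium extends $\eta^*$, and the first two moments of $Y$ at $x$ are the original ones.

(iii) The law of $X_1$ is the same under $\PP_x^\delta$ and $\PP_x$, and the total variation distance between these two path laws is at most $k\delta$.
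\end{prop}

We will join the states of each layer in a cycle. Every state but one wants to imitate its neighbor, and the remaining one wants to do the opposite. This is the mechanism of cyclic matching pennies \cite{Jordan}; a cycle of two states appears in \cite[Example 2.3]{BZZ}.

\begin{proof}
Throughout, $T$ denotes the targets under $\eta^*$ before perturbation, $b(y):=T(y)-y$, and $h^*:=1-\eta^*$.

\textbf{Step 1: the cycles.} Add to each layer $D_j$ a new state $w_j\in I$ below $\min\X$. From $w_j$ the chain makes a simple bet onto two new absorbing states. Take the bets so small that all new points are distinct and lie in $I$, and that $T(w_j)$ is below all the original states. Set $\eta^*(w_j):=1/2$, and let $D$ be the union of the enlarged layers.

List $D_j$ by increasing target as $y_0=w_j,y_1,\dots,y_p$. Put $\sigma(y_i):=y_{i-1}$ for $i\ge1$ and $\sigma(y_0):=y_p$. Then for $y\in D_j$, $z=\sigma(y)$ and all $u\in[0,1]$,
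\begin{equation}\label{sign}
T(y)-z-u\,b(z)\quad\text{is positive if }y\ne w_j,\text{ and negative if }y=w_j.
\end{equation}

\textbf{Step 2: the perturbation.} Let $y\in D$. Under $\PP_y$, the payoff $Y_{\eta^*}$ is not constant and takes values in a compact subset of $I$. So the pair of its first two moments is interior to the convex hull of $\{(u,u^2):u\in I\}$. It is therefore interior to the convex hull of finitely many such points, and we may choose their first coordinates to differ from all existing states. Add these coordinates as absorbing states.

Consequently, there is a probability $\nu_y$ with a small mass $\alpha_y>0$ at $\sigma(y)$, and its remaining mass on absorbing states, such that
\begin{equation}\label{match}
\sum_z\nu_y(z)\,\E_z\big[\theta^{\eta^*}(X)^p\big]=\E_y\big[Y_{\eta^*}^p\big],\qquad p=1,2.
\end{equation}
Let $P$ be the transition matrix constructed so far. Put $P^\delta(y,\cdot):=(1-\delta)P(y,\cdot)+\delta\nu_y$ for $y\in D$, and leave the other rows unchanged. For $\delta<1$ absorption is still certain, and (i) holds. Property (iii) holds because the original chain makes at most $k$ steps from $D$.

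For any strategy, the moments $m_p(y):=\E_y^\delta[Y^p]$ solve
\begin{align*}
m_1(y)&=\sum_zP^\delta(y,z)\big[\eta(z)z+h(z)m_1(z)\big],\\
m_2(y)&=\sum_zP^\delta(y,z)\big[\eta(z)^2z^2+2\eta(z)h(z)z\,m_1(z)+h(z)^2m_2(z)\big].
\end{align*}
Since $0\le h\le1$ and $h=0$ on absorbing states, this linear system has a unique solution, and the solution is smooth in $(\delta,h)$. For $\eta=\eta^*$, the solution at $\delta=0$ solves the system for every $\delta$, by \eqref{match}. Thus the moments under $\eta^*$ do not depend on $\delta$, and $\eta^*$ is an equilibrium by \eqref{eq}.

\textbf{Step 3: the incentives within a layer.} Fix $j$, and consider strategies that agree with $\eta^*$ on the layers after $D_j$. For $y\in D_j$, the difference $C(y)-y$ depends only on $\delta$ and on $h\in[0,1]^{D_j}$. At $\delta=0$ it vanishes and the variance of $Y$ is positive. So for small $\delta$ we can write
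\[
C(y)-y=\delta\,\Psi_y(\delta,h)
\]
with $\Psi_y$ smooth. By Step 2, $\Psi_y(\delta,h^*)=0$.

To compute $\Psi_y(0,h)$, put $B=T(y)$ and $z=\sigma(y)$, and differentiate $\kappa^2\E^\delta_y[(B-Y)^2]$ in $\delta$ at $0$. By Lemma \ref{lem_id}, the derivative is $-2b(y)\Psi_y(0,h)$. On the other hand,
\[
\E_y^\delta[(B-Y)^2]=\sum_{y'}\big((1-\delta)P(y,y')+\delta\nu_y(y')\big)\,\E^\delta_{y'}\big[(B-\theta^\eta(X))^2\big].
\]
Every state $y'\ne z$ that contributes is absorbing or lies in $D_{j+1}$, so its expectation does not depend on $(\delta,h)$. Also $P(y,z)=0$. Applying Lemma \ref{lem_id} at $z$, we obtain
\[
-2b(y)\Psi_y(0,h)=\text{const}+\alpha_yc^2\big(T(y)-z-h(z)b(z)\big)^2 .
\]
Thus $\Psi_y(0,h)$ depends only on $h(z)$. By \eqref{sign}, its derivative is positive on $[0,1]$ if $y\ne w_j$, and negative on $[0,1]$ if $y=w_j$. Hence there are constants $\lambda,M>0$ such that, for all $y\in D_j$, all $h$ and all small $\delta$,
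\begin{equation}\label{est}
|\Psi_y(0,h)|\ge\lambda\,|h(z)-h^*(z)|,\qquad|\Psi_y(\delta,h)-\Psi_y(0,h)|\le M\delta\max_{D_j}|h-h^*|.
\end{equation}
The second estimate holds because the difference vanishes at $h^*$ and its gradient in $h$ is $O(\delta)$.

\textbf{Step 4: uniqueness.} Let $\mu:=\min_D\min\{h^*,1-h^*\}>0$. Take $\delta>0$ so small that $M\delta<\lambda\mu$ for every layer. Let $\eta$ be an equilibrium, and suppose that it differs from $\eta^*$ on $D$. Let $D_j$ be the last layer on which it differs. Call $z\in D_j$ \emph{displaced} if
\[
|h(z)-h^*(z)|\ge\mu\max_{D_j}|h-h^*|.
\]
At least one state is displaced.

Suppose $z=\sigma(y)$ is displaced. By \eqref{est}, $C(y)-y$ is nonzero and has the sign of $\Psi_y(0,h)$. By \eqref{eq}, $h(y)=1$ if this sign is positive and $h(y)=0$ if it is negative. So $y$ is displaced too. Moreover, $h-h^*$ has the same sign at $y$ and $z$ if $y\ne w_j$, and opposite signs if $y=w_j$. Going once around the cycle reverses the sign exactly once, which is a contradiction.

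Hence $\eta=\eta^*$ on $D$. Since the chain never enters $x$, this gives $C(x)>x$, and so $\eta(x)=0$.
\end{proof}

\begin{remark}\label{rem_cont}
The enlarged state space is finite and does not depend on $\delta$. So by (iii), the first two moments of $X_\tau$ under $\PP^\delta_x$ converge as $\delta\downarrow0$ to those under $\PP_x$, uniformly over all stopping times $\tau$.
\end{remark}

\section{Sharpness of the Bounds}\label{sec_lower}

\subsection{Equal Risk Aversions}

Two bets of different sizes are enough for Theorem \ref{thm1}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm1}]
From the initial state $x$, the chain moves to $-1$ or $1$ with probability $1/2$ each. At $-1$ it makes a simple bet of size $6$, and at $1$ a simple bet of size $16$. The resulting states $-7,5,-15,17$ are absorbing. We take $x$ slightly below $-c$ and different from the other states. Then all states lie in an open interval $I$ of length $c+32$.

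Let $h(x):=1$, $h(-1):=(4+r)/6$ and $h(1):=(4-r)/16$. Then $C(\pm1)=\pm1$ and $\bar T(\pm1)=4/r$. Taking $B=4/r$ in \eqref{main} gives $(B-C(x))^2\le B^2+1$. Hence
\[
C(x)\ge-\frac1{2B}=-\frac r8>x,
\]
and we have a layered example with one layer.

Every stopping time $\tau\ge1$ has $X_\tau=X_1+(\alpha+\beta X_1)\xi$. Here $\xi=\pm1$ is independent of $X_1$ with mean $r$, and $(\alpha,\beta)$ is one of
\[
(0,0),\qquad(3,-3),\qquad(8,8),\qquad(11,5),
\]
according to which bets are accepted. In all four cases $\beta^2+2r\beta\ge2\alpha/\kappa$; in the second case this follows from $r+1/\kappa\le\sqrt2$. Therefore
\[
\E_x[X_\tau]=r\alpha,\qquad\sd_x[X_\tau]^2=1+2r\beta+\beta^2+\frac{\alpha^2}{\kappa^2}\ge\Big(1+\frac\alpha\kappa\Big)^2 .
\]
It follows that $K_p^c(x,\tau)\le-c$. As $x<-c$, we get $V_c(x)\le-c$.

Now apply Proposition \ref{prop_unique} and Remark \ref{rem_cont}, and rescale $I$ to $(0,1)$. This gives
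\[
\Delta(c,c)\ge\frac{c-r/8}{c+32}>\frac c{c+40},
\]
where the last inequality uses $r\le\min\{1,c\}$.
\end{proof}

\subsection{Bets on Many Scales}

To reach the constant $a$ we need sequences of bets, most of which end the game only with a small probability. The next lemma supplies them. It is proved in Appendix \ref{A}.

\begin{lemma}\label{lem_bets}
For every $\varepsilon>0$ there are $k\ge1$ and random variables $\xi_1,\dots,\xi_k$ with the following properties. Each $\xi_j$ equals $d_j>0$ with probability $q_j\in(0,1)$, equals $-e_j<0$ otherwise, and has positive mean.

(i) The law of $\xi_k$ is the simple bet of size $r$ at $0$. For $j<k$ and all $B$,
\begin{equation}\label{bet}
\E[(B-\xi_j)^2]+c^2\big[q_j(B-d_j)^2+(1-q_j)(B-1)^2\big]=B^2+c^2(B-1)^2 .
\end{equation}

(ii) With $\pi_j:=\prod_{i<j}(1-q_i)$, we have $\pi_jH(\xi_j)^2<(1+\varepsilon)a^2/k$ for all $j\le k$.
\end{lemma}

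\begin{prop}\label{prop_ex}
Fix $\varepsilon>0$ and $\Lambda>1$, and take $k$ from Lemma \ref{lem_bets}. Let $H_0$ be either $1/m$ or a fixed number in $(0,1)$. For every sufficiently large even $m$, there is a chain with $k(m+1)+1$ transient states and a unique equilibrium $\eta$ such that, starting from the state $0$, the following hold.

(i) $H(X_1)=H_0$, $\ K_l(0,\eta)\ge H_0/2$, and $\ 1-H(\theta^\eta(X))^2\le(1-H_0^2)/\kappa^2$.

(ii) Every stopping time with $\PP_0(\tau\ge2)>0$ satisfies $H(X_\tau)\le\beta_m$, where $\beta_m>0$ is given by
\[
\beta_m^2:=(1+\varepsilon)(1+H_0)\,\frac{\Lambda+1}{\Lambda-1}\cdot\frac{a^2}{km}.
\]

(iii) All states have absolute value $O(\Lambda^{k(m+\sqrt m)})$ as $m\to\infty$.
\end{prop}

\begin{proof}
All asymptotic estimates are for $m\to\infty$. They are uniform in the indices $i,j$ and in $\tau$.

\textbf{Step 1: the chain.} Let $y_{1,1}<\dots<y_{m,1}$ be the points $\pm(1+l/m^2)$, $1\le l\le m/2$. From $0$ the chain moves to $y_{i,1}$ with probability
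\[
p_i:=\frac{1+u\operatorname{sgn}(y_{i,1})}m .
\]
The numbers $\E_0|X_1|$ and $\|X_1\|$ do not depend on $u$. They are at least $1$ and tend to $1$. Since $\E_0[X_1]=u\,\E_0|X_1|$, we can choose $u=(1+o(1))H_0\in(0,1)$ so that $H(X_1)=H_0$. Put $B_0:=\|X_1\|/H_0$. Then for large $m$,
\begin{equation}\label{B0}
y_{m,1}<B_0=O(m),\qquad\E_0[(B_0-X_1)^2]=B_0^2(1-H_0^2).
\end{equation}

For $1\le i\le m$ and $1\le j\le k$, define
\[
b_{i,j}:=\Lambda^{\,i+(j-1)m+j\sqrt m},\qquad z_{i,j}:=y_{i,j}+d_jb_{i,j},\qquad y_{i,j+1}:=y_{i,j}-e_jb_{i,j}.
\]
From $y_{i,j}$ the chain moves to $z_{i,j}$ with probability $q_j$, and to $y_{i,j+1}$ otherwise. The states $z_{i,j}$ and $y_{i,k+1}$ are absorbing. The layers are $D_j:=\{y_{1,j},\dots,y_{m,j}\}$.

Order the pairs $(i,j)$ first by $j$ and then by $i$. The ratio of consecutive scales $b_{i,j}$ is $\Lambda$ within a layer and $\Lambda^{1+\sqrt m}$ between layers. Also $y_{i,j}=o(b_{i,j})$. So for large $m$, along this order, the $z_{i,j}$ increase and exceed $2$, while the $y_{i,j+1}$ decrease and lie below $-2$. In particular all the states are distinct. The numbers $y_{i,j}+b_{i,j}$ are distinct for the same reason.

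\textbf{Step 2: the equilibrium.} Let $h(0):=1$, and
\[
h(y_{i,1}):=\frac{B_0-y_{i,1}}{b_{i,1}},\qquad h(y_{i,j+1}):=\frac{(1+e_j)\,b_{i,j}}{b_{i,j+1}}\quad(j<k).
\]
These fractions lie in $(0,1)$ for large $m$. We claim that
\[
C(y_{i,j})=y_{i,j},\qquad T(y_{i,j})=y_{i,j}+b_{i,j}.
\]
For $j=k$ this is the formula for a simple bet. If it holds for $j+1$, then $\bar T(y_{i,j+1})=y_{i,j}+b_{i,j}$. Measure prices from $y_{i,j}$ in units of $b_{i,j}$. The last expression in \eqref{main} then becomes the left side of \eqref{bet}, and Lemma \ref{lem_id} gives the claim for $j$.

In particular $\bar T(y_{i,1})=B_0$ for all $i$. By \eqref{main} and \eqref{B0},
\begin{equation}\label{root}
(B_0-C(0))^2\le\kappa^2\,\E_0[(B_0-Y)^2]=B_0^2(1-H_0^2).
\end{equation}
Hence $C(0)\ge B_0H_0^2/2\ge H_0/2$, and we have a layered example. The last assertion of (i) follows from \eqref{root} and \eqref{hansen}.

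\textbf{Step 3: the stopping times.} Let $\Xi_{i,j}:=(X_{j+1}-X_j)\mathbf1_{\{X_j=y_{i,j}\}}$. Since $\PP_0(X_j=y_{i,j})=p_i\pi_j$,
\[
\|\Xi_{i,j}\|=b_{i,j}\sqrt{p_i\pi_j}\,\|\xi_j\|,\qquad H(\Xi_{i,j})^2=p_i\pi_jH(\xi_j)^2 .
\]
The $p_i$ are nondecreasing, and $mp_1$ is bounded away from $0$. So for large $m$, each norm $\|\Xi_{i,j}\|$ is at least $\Lambda$ times the preceding one.

Let $\PP_0(\tau\ge2)>0$, so that $\tau\ge1$ almost surely. Only one path leads to each $y_{i,j}$. Hence there are numbers $J(i)\in\{0,\dots,k\}$, not all zero, such that
\[
X_\tau=X_1+\sum_{i=1}^m\sum_{j=1}^{J(i)}\Xi_{i,j}.
\]
Keep only the last accepted bet on each branch, and let
\[
W:=\sum_{i:\,J(i)\ge1}\Xi_{i,J(i)},\qquad s_i:=\|\Xi_{i,J(i)}\|.
\]
Different branches are disjoint events. Thus $\|W\|^2=\sum s_i^2$ and $\|X_\tau-W\|\le2+O(\Lambda^{-m})\|W\|$. Moreover $\|W\|\ge\|\Xi_{1,1}\|$, which is of order $\Lambda^{\sqrt m}/\sqrt m$. It follows that
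\[
|H(X_\tau)-H(W)|\le\frac{2\|X_\tau-W\|}{\|W\|}=o(m^{-1/2}).
\]
The sum of those $s_{i'}$ that are smaller than $s_i$ is at most $s_i/(\Lambda-1)$. Therefore
\[
\Big(\sum s_i\Big)^2\le\Big(1+\frac2{\Lambda-1}\Big)\sum s_i^2,
\]
and so
\[
H(W)^2\le\frac{\Lambda+1}{\Lambda-1}\,\max_{i,j}H(\Xi_{i,j})^2\le\frac{\Lambda+1}{\Lambda-1}\cdot\frac{1+u}m\,\max_j\pi_jH(\xi_j)^2 .
\]
The inequality in Lemma \ref{lem_bets}(ii) is strict. Hence, for large $m$, the supremum of $H(X_\tau)$ over these $\tau$ is strictly less than $\beta_m$.

\textbf{Step 4: uniqueness.} Fix such an $m$, and apply Proposition \ref{prop_unique} with $I=(-2N,2N)$, where $N$ is the largest absolute value of a state. Then (iii) holds and (i) is preserved. The probability of $\{\tau\ge2\}$ is unchanged, since this event depends only on $(X_0,X_1)$. Before the perturbation, $\|X_\tau\|\ge1$ for all $\tau\ge1$. So (ii) holds for small $\delta$, by Remark \ref{rem_cont}.
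\end{proof}

\begin{proof}[Completion of the proofs of Theorems \ref{thm2} and \ref{thm3}]
Take $H_0=1/m$ in Proposition \ref{prop_ex}. For large $m$ we have $H_0\le\beta_m<1$, so $H(X_\tau)\le\beta_m$ for every stopping time. Put $g_m:=\beta_m/\sqrt{1-\beta_m^2}$. By \eqref{hansen},
\begin{equation}\label{gap}
V_\gamma(0)=0\quad\text{for all }\gamma\ge g_m,\qquad\text{while}\qquad K_l(0,\eta)\ge\frac1{2m}.
\end{equation}
Moreover, as $m\to\infty$,
\[
km\,g_m^2\longrightarrow G:=(1+\varepsilon)\,\frac{\Lambda+1}{\Lambda-1}\,a^2 .
\]

Given a large $n$, let $m$ be the largest even number with $k(m+1)+1\le n$. By \eqref{gap}, $\gamma_n(c)\le g_m$, so $\limsup_nn\,\gamma_n(c)^2\le G$. Letting $\varepsilon\downarrow0$ and $\Lambda\to\infty$ gives $\limsup_n\sqrt n\,\gamma_n(c)\le a$. Together with Section \ref{sec_upper}, this proves Theorem \ref{thm2}.

Given $\gamma>0$, let $m$ be the smallest even number for which \eqref{gap} holds and $g_m\le\gamma$. Rescaling the chain into $[0,1]$ shows that $\Delta(c,\gamma)>0$. As $\gamma\downarrow0$ we have $km\gamma^2\to G$, and Proposition \ref{prop_ex}(iii) gives $\Delta(c,\gamma)\ge\Lambda^{-km(1+o(1))}$. Hence
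\[
\liminf_{\gamma\downarrow0}\gamma^2\log\Delta(c,\gamma)\ge-(1+\varepsilon)\,a^2\,\frac{(\Lambda+1)\log\Lambda}{\Lambda-1}.
\]
The right side tends to $-2a^2$ as $\varepsilon\downarrow0$ and $\Lambda\downarrow1$. Together with Section \ref{sec_upper}, this proves Theorem \ref{thm3}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm4}]
Take $H_0=s/\sqrt{1+s^2}$ in Proposition \ref{prop_ex}, and take $m$ so large that $\beta_m\le H_0$. Then $H(X_\tau)\le H_0$ for all $\tau$. By \eqref{hansen}, this is the hypothesis of the theorem at $x=0$. By Proposition \ref{prop_ex}(i), $\theta^\eta(X)$ has positive mean and
\[
1-H(\theta^\eta(X))^2\le\frac1{(1+c^2)(1+s^2)}.
\]
This is the reverse of \eqref{sharpe}, so equality holds.
\end{proof}

\appendix
\section{Computation details}\label{A}

We prove Lemma \ref{lem_bets}.

\subsection{A single bet}
Let $\xi$ equal $d$ with probability $q$ and $-e$ otherwise. Comparing coefficients of $B$ shows that \eqref{bet} is equivalent to
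\begin{equation}\label{mom}
\E[\xi]=c^2q(1-d),\qquad\E[\xi^2]=c^2q(1-d^2).
\end{equation}
Given $q\in(0,1)$, define $d\in(r^2,r)$ and $e>0$ by
\[
\frac q{1-q}=\frac{r^2-d^2}{\kappa^2(d-r^2)^2},\qquad e:=\frac{r^2-d^2}{d-r^2}.
\]
The right side of the first equation decreases strictly from $\infty$ to $0$ on $(r^2,r)$. So $d$ is well defined, and $d\to r$ as $q\to0$. We have
\[
(1-q)e=q\kappa^2(d-r^2),\qquad(1-q)e^2=q\kappa^2(r^2-d^2).
\]
Since $\kappa^2r^2=c^2$, these two identities give \eqref{mom}. In particular $\E[\xi]>0$, and
\[
H(\xi)^2=qf(q),\qquad\text{where }f(q):=c^2\,\frac{1-d}{1+d}.
\]
Finally,
\[
f(q)\le c^2(1-r^2)=r^2\le4a^2,\qquad\lim_{q\to0}f(q)=c^2\,\frac{1-r}{1+r}=a^2 .
\]

\subsection{The sequence of bets}
Choose an integer $\ell\ge5$ such that $f(q)\le(1+\varepsilon/2)a^2$ for $q\le4/\ell$. For $k>\ell$, let $w_j:=4$ for $j\le k-\ell$, and $w_j:=1$ for $k-\ell<j\le k$. For $j<k$, let $\xi_j$ be the bet above with
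\[
q_j:=\frac{w_j}{w_j+\dots+w_k}.
\]
Let $\xi_k$ be the simple bet of size $r$ at $0$, for which $H(\xi_k)=r$. Then
\[
\pi_jq_j=\frac{w_j}{4k-3\ell}\quad(j<k),\qquad\pi_k=\frac1{4k-3\ell}.
\]
For $j\le k-\ell$ we use $q_j\le4/\ell$, and for $j>k-\ell$ we use the bound $r^2\le4a^2$. In both cases
\[
\pi_jH(\xi_j)^2\le\frac{4(1+\varepsilon/2)\,a^2}{4k-3\ell}.
\]
For large $k$, this is less than $(1+\varepsilon)a^2/k$. \qed

\end{document}
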